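# A short proof of convergence of the two step proximal point algorithm for equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Al-Homidan, Ansari and Islam proved that a two step proximal point algorithm on a Hadamard manifold, with diminishing non-summable step sizes, converges to the unique solution of the equilibrium problem. Their bifunction vanishes on the diagonal, is strongly pseudomonotone and of Lipschitz type, is geodesic convex and lower semicontinuous in the second argument, and is hemicontinuous in the first. We give a short proof of this theorem, including existence and uniqueness of the solution. It uses neither the KKM lemma nor a fixed point theorem, and convergence follows from one contraction inequality. Hemicontinuity is not needed. Separately, we derive their existence theorem for coercive pseudomonotone problems, under its original hypotheses, directly from Brouwer's theorem.

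*Key words and phrases.* Equilibrium problems, two step proximal point algorithm, strong pseudomonotonicity, Lipschitz-type condition, Hadamard manifolds.

## 1. INTRODUCTION

Equilibrium problems put minimization, variational inequalities and Nash games into one format. Lyashko and Semenov [12] adapted Popov's method [14] to these problems and obtained a two step proximal algorithm. Hieu [9] analyzed it in Hilbert spaces for strongly pseudomonotone bifunctions and diminishing step sizes. In that setting, existence and uniqueness of the solution is due to Muu and Quy [13].

On Hadamard manifolds, Colao et al. [4] obtained solutions from a version of the KKM lemma. That lemma also underlies the existence results in Hadamard spaces of Khatibzadeh and Mohebbi [10] and of Després and Pischke [5]. Vedel et al. [15] studied the two step algorithm in Hadamard spaces. The main theorem of Al-Homidan, Ansari and Islam [1, Theorem 4.7] carries Hieu's result to Hadamard manifolds. Its proof takes a solution as given, derives a proximal inequality from comparison triangles and parallel transport, and ends with a summability and lower limit argument.

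In this paper, we prove that theorem in two short steps. First, minimizing a maximum of finitely many convex functions produces a point $\bar x$ with $f(y,\bar x)\le-\lambda d^2(y,\bar x)$ for all $y$. Second, for small step sizes $\alpha_n$, each iteration multiplies $d^2(x_n,\bar x)+\frac12d^2(x_n,y_{n-1})$ by at most $1-\lambda\alpha_n$.

Both steps have precedents. The first adapts the induction of Granas and Lassonde [8] for convex-valued KKM maps in linear spaces. See also Kohsaka [11] for a minimax theorem in Hadamard spaces proved without fixed points. The second starts from the same two proximal inequalities as [1, 9, 12]. It closes them into a contraction, as Gidel et al. [7] did for strongly monotone variational inequalities in Euclidean space with a constant step.

Section 2 contains the definitions and one elementary lemma. Section 3 treats existence, and Section 4 treats convergence. The proof of the main theorem consists of Lemma 2.1, Theorem 3.1 and Theorem 4.3. Theorem 3.2, which is [1, Theorem 3.4], is independent of it.

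## 2. PRELIMINARIES

### 2.1. Elements from manifolds

Throughout, $M$ is a finite dimensional Hadamard manifold with distance $d$, and $\gamma_{xy}:[0,1]\to M$ is the geodesic from $x$ to $y$. A set is *geodesic convex* if it contains the geodesic between any two of its points. A function is geodesic convex if it is convex along these geodesics. We fix a nonempty closed geodesic convex set $K\subseteq M$.

We use two standard facts [2, 6]. Closed bounded subsets of $M$ are compact, and

$$d^2(z,\gamma_{xy}(t))\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y)\tag{2.1}$$

for all $x,y,z\in M$ and $t\in[0,1]$. In particular, $d^2(z,\cdot)$ and closed balls are geodesic convex.

The next lemma is well known (see [2]), and we include its proof.

**Lemma 2.1.** *Let $h:K\to\mathbb R$ be geodesic convex and lower semicontinuous, let $x\in K$, and put $g=h+d^2(x,\cdot)$. Then $g$ has compact sublevel sets and a unique minimizer $p$, and*

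$$g(p)+d^2(p,z)\le g(z),\quad\text{for all } z\in K.\tag{2.2}$$

*Proof.* Choose $r>0$ such that $h(z)\ge h(x)-1$ whenever $d(x,z)\le r$. By convexity, $h(z)\ge h(x)-d(x,z)/r$ whenever $d(x,z)>r$. So the sublevel sets of $g$ are bounded. They are also closed, hence compact, and a minimizer $p$ exists. By (2.1),

$$g(p)\le g(\gamma_{pz}(t))\le(1-t)g(p)+t\,g(z)-t(1-t)d^2(p,z).$$

Subtract $g(p)$, divide by $t$ and let $t\downarrow0$. This gives (2.2), which implies uniqueness. □

### 2.2. Formulation of the problem

For $f:K\times K\to\mathbb R$, the equilibrium problem (EP) asks for $\bar x\in K$ such that

$$f(\bar x,y)\ge0,\quad\text{for all } y\in K.$$

We consider the following conditions, in which $\lambda,\lambda_1,\lambda_2>0$ are constants and $x,y,z$ range over $K$.

- **(C1)** $f(x,x)=0$.
- **(C2)** Strong pseudomonotonicity: $f(x,y)\ge0$ implies $f(y,x)\le-\lambda d^2(x,y)$.
- **(C3)** Lipschitz-type condition: $f(x,z)\le f(x,y)+f(y,z)+\lambda_1d^2(x,y)+\lambda_2d^2(y,z)$.
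- **(C4)** $f(x,\cdot)$ is geodesic convex and lower semicontinuous.

These are the assumptions on $f$ in [1, Theorem 4.7], with hemicontinuity omitted. We write $L=\max\{\lambda,\lambda_1,\lambda_2\}$.

## 3. EXISTENCE RESULTS FOR SOLUTIONS

**Theorem 3.1.** *Under (C1)–(C4), EP has a unique solution $\bar x$, and*

$$f(y,\bar x)\le-\lambda d^2(y,\bar x),\quad\text{for all } y\in K.\tag{3.3}$$

*Proof.* Put $\varphi_y=f(y,\cdot)+\lambda d^2(y,\cdot)$. These functions are geodesic convex and lower semicontinuous. For a nonempty finite set $F\subseteq K$, let $C_F$ be the smallest closed geodesic convex set containing $F$. It lies in $K$ and in a ball, so it is compact. We show by induction on $|F|$ that

$$m=\max_{y\in F}\varphi_y\quad\text{is nonpositive at some point of } C_F.$$

Let $x$ minimize $m$ on $C_F$, and let $u$ maximize $f(x,\cdot)$ on $F$. The set $\{z\in K:f(x,z)\le f(x,u)\}$ is closed, geodesic convex and contains $F$, so it contains $x$. Thus $f(x,u)\ge f(x,x)=0$, and (C2) gives $\varphi_u(x)\le0$. This settles the case $F=\{u\}$.

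Otherwise, induction gives $z\in C_F$ with $\varphi_y(z)\le0$ for all $y\in F\setminus\{u\}$. By convexity,

$$m(\gamma_{xz}(t))\le\max\{(1-t)\,m(x),\ t\,\varphi_u(z)\}.$$

If $m(x)>0$, the right side is less than $m(x)$ for small $t>0$, which contradicts the choice of $x$. Hence $m(x)\le0$.

The sets $\{\varphi_y\le0\}$, $y\in K$, therefore have the finite intersection property. They are compact by Lemma 2.1 with $h=f(y,\cdot)/\lambda$. So they have a common point $\bar x$, and this is (3.3).

To see that $\bar x$ solves EP, fix $y\in K$ and write $w_t=\gamma_{\bar xy}(t)$. For $0<t\le\frac12$, the point $w_t$ is the midpoint of $\bar x$ and $w_{2t}$. Using (C1), (C4), (C3) and then $f(w_t,\bar x)\le0$, we get

$$\begin{aligned}0&\le f(w_t,\bar x)+f(w_t,w_{2t})\\&\le2f(w_t,\bar x)+f(\bar x,w_{2t})+5Lt^2d^2(\bar x,y)\\&\le2t\,f(\bar x,y)+5Lt^2d^2(\bar x,y).\end{aligned}$$

Dividing by $t$ and letting $t\downarrow0$ gives $f(\bar x,y)\ge0$. Finally, any solution $x^*$ satisfies $0\le f(x^*,\bar x)\le-\lambda d^2(x^*,\bar x)$, so $x^*=\bar x$. □

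We next prove [1, Theorem 3.4], which is not used in Section 4. Here $f(x,\cdot)$ need not be convex, and we use Brouwer's theorem: a continuous self-map of a closed Euclidean ball has a fixed point. It applies to closed balls of $M$, since the exponential map at the center is a homeomorphism from a Euclidean ball onto such a ball. The proof combines Browder's covering argument [3] with the iterated geodesics used in [4, 10].

**Theorem 3.2.** *Suppose that $f:K\times K\to\mathbb R$ satisfies the following conditions for all $x,y\in K$.*

- *(i) Pseudomonotonicity: $f(x,y)\ge0$ implies $f(y,x)\le0$.*
- *(ii) Geodesic upper sign continuity: if $f(\gamma_{xy}(t),x)\le0$ for all $t\in(0,1)$, then $f(x,y)\ge0$.*
- *(iii) $f(x,x)\ge0$, the set $U(x)=\{z\in K:f(x,z)<0\}$ is geodesic convex, and $f(x,\cdot)$ is lower semicontinuous.*

*Suppose also that there are a compact set $C\subseteq M$ and $\tilde y\in K\cap C$ with $f(x,\tilde y)<0$ for all $x\in K\setminus C$. Then EP has a solution.*

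*Proof.* Each set $Q(y)=\{x\in K:f(y,x)\le0\}$ is closed and contains $y$. By (ii), a point common to all these sets solves EP. Suppose there is no such point. By compactness, there are $y_1,\dots,y_m\in K$ and $k>0$ such that the open sets $\{x\in M:k\,d(x,Q(y_i))>1\}$ cover $K\cap C$. For $x\in M$, define

$$t_i(x)=\min\{1,k\,d(x,Q(y_i))\},\qquad T_0(x)=\tilde y,\qquad T_i(x)=\gamma_{T_{i-1}(x)\,y_i}(t_i(x)).$$

Geodesics depend continuously on their endpoints, so $T_m$ is continuous. It maps $M$ into $K\cap B$, where $B$ is a closed ball containing $\tilde y,y_1,\dots,y_m$. Hence it has a fixed point $x\in K$.

If $t_i(x)>0$, then $f(y_i,x)>0$, so $y_i\in U(x)$ by (i). Consequently, $T_{i-1}(x)\in U(x)$ implies $T_i(x)\in U(x)$. Moreover, some $T_i(x)$ lies in $U(x)$: take $i=0$ if $x\notin C$, and any $i$ with $t_i(x)=1$ if $x\in C$. Thus $x=T_m(x)\in U(x)$, which contradicts $f(x,x)\ge0$. □

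## 4. TWO STEP PROXIMAL POINT ALGORITHM AND CONVERGENCE RESULTS

For $h$ and $x$ as in Lemma 2.1 and $\alpha>0$, let $p=\operatorname{prox}_{\alpha h}(x)$ be the minimizer of $\alpha h+\frac12d^2(x,\cdot)$ on $K$. Inequality (2.2), applied to $2\alpha h$, reads

$$2\alpha\{h(p)-h(z)\}\le d^2(x,z)-d^2(x,p)-d^2(p,z),\quad\text{for all } z\in K.\tag{4.4}$$

**Algorithm** [1, Algorithm 4.6]. Given $x_0,y_0\in K$ and step sizes $\alpha_n>0$, set

$$x_{n+1}=\operatorname{prox}_{\alpha_nf(y_n,\cdot)}(x_n),\qquad y_{n+1}=\operatorname{prox}_{\alpha_{n+1}f(y_n,\cdot)}(x_{n+1}).$$

In [1] the iteration stops if $x_{n+1}=y_n=x_n$. In that case (4.4) and (C1) give $f(x_n,z)\ge0$ for all $z\in K$, so $x_n$ solves EP. The proof below applies to the iteration run without stopping.

**Theorem 4.3.** *Assume (C1)–(C4). Let $\sum_n\alpha_n=+\infty$, and let $\alpha_n\le1/(9L)$ for all $n\ge n_0$, where $n_0\ge1$. Then $\{x_n\}$ and $\{y_n\}$ converge to the unique solution $\bar x$ of EP. More precisely, $E_n=d^2(x_n,\bar x)+\frac12d^2(x_n,y_{n-1})$ satisfies*

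$$E_{n+1}\le(1-\lambda\alpha_n)E_n,\quad\text{for all } n\ge n_0.\tag{4.5}$$

*Proof.* Take $\bar x$ from Theorem 3.1, and put

$$a_n=d^2(x_n,\bar x),\qquad b_n=d^2(x_n,y_{n-1}),\qquad c_n=d^2(x_n,y_n).$$

Let $n\ge n_0$. Both $x_{n+1}$ and $y_n$ are proximal points of $x_n$ with step $\alpha_n$. Apply (4.4) with $(p,z)=(x_{n+1},\bar x)$ and with $(p,z)=(y_n,x_{n+1})$, and add. The terms $d^2(x_n,x_{n+1})$ cancel, and we obtain

$$\begin{aligned}a_{n+1}+b_{n+1}+c_n-a_n&\le2\alpha_n\{f(y_n,\bar x)+f(y_{n-1},x_{n+1})-f(y_{n-1},y_n)-f(y_n,x_{n+1})\}\\&\le2\alpha_n\{-\lambda d^2(y_n,\bar x)+L\,d^2(y_{n-1},y_n)+L\,b_{n+1}\}\\&\le-\lambda\alpha_na_n+L\alpha_n(4b_n+2b_{n+1}+6c_n).\end{aligned}$$

The second line uses (3.3) and (C3). The third uses $\lambda\le L$ and the bounds $d^2(y_n,\bar x)\ge\frac12a_n-c_n$ and $d^2(y_{n-1},y_n)\le2b_n+2c_n$, both of which follow from the triangle inequality.

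Since $\lambda\alpha_n\le L\alpha_n\le\frac19$, we have

$$6L\alpha_n\le1,\qquad2L\alpha_n\le\tfrac12,\qquad4L\alpha_n\le\tfrac12(1-\lambda\alpha_n).$$

This proves (4.5). Hence $E_n\le E_{n_0}\exp\big(-\lambda\sum_{k=n_0}^{n-1}\alpha_k\big)\to0$, so $x_n\to\bar x$ and $y_{n-1}\to\bar x$. □

**Remark 4.1.**

(a) If $\alpha_n\to0$, a suitable $n_0$ exists whatever the value of $L$. So Theorem 4.3 contains [1, Theorem 4.7] in full, and needs neither hemicontinuity of $f(\cdot,y)$ nor monotonicity of $\{\alpha_n\}$. For a constant step $\alpha\le1/(9L)$, it gives linear convergence.

(b) The argument is simpler than that of [1] in three ways.

- (i) Existence is proved by one minimization and an induction. Deducing it from [1, Theorem 3.4] would require the KKM lemma on manifolds, the equivalence with the dual problem, and a verification of coercivity.
- (ii) Curvature enters only through (2.1). No angles, tangent vectors or parallel transport appear.
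- (iii) Inequality (4.5) replaces the successive proofs of boundedness, summability, existence of a limit and vanishing of a lower limit.

(c) Theorems 3.1 and 4.3 use compactness only to find minimizers and to intersect sublevel sets. For both purposes it suffices that a family of bounded closed convex sets with the finite intersection property has a common point. This property and (2.1) hold in every complete CAT(0) space [2]. The two theorems therefore hold in all such spaces, including Hilbert spaces, with the same proofs and with "bounded" in place of "compact" in Lemma 2.1.
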